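# Posterior and sampling rate functions for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a suitable choice of model can make the large deviation rate function of the Bayes posterior for a finite Markov chain agree with the rate function in Sanov's theorem. We show that exact agreement is possible only for finite models. Along a smooth curve of transition matrices the two functions separate at order at most $2D+1$, outside a discrete set of parameter values, where $D$ is the number of free transition probabilities. For positive matrices of every size, this bound is attained.

**MSC 2020 subject classification**: 60F10, 62M05, 62F15, 62B11

## 1 Introduction

Two rate functions are attached to a Markov chain with transition matrix $P$. The chance that the empirical transition matrix falls near $Q$ decays at rate $H(Q|P)$, where $H$ is the relative entropy rate. If $P$ and $Q$ lie in the support of a prior, the posterior mass near $Q$ decays at rate $H(P|Q)$. The second statement is due to Papangelou [16]; see Ganesh and O'Connell [10] for iid sequences. Eichelsbacher and Ganesh [8] gave another proof and added a moderate deviation principle. They pointed out that the distinction disappears on the moderate scale, where Fisher information governs both problems.

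The posterior rate function is finite only on the support of the prior, and the statistician is free to choose that support. Can it be chosen so that the two rate functions agree on it? If not, how far beyond the quadratic term can they be made to agree?

With continuous observations, exact agreement is common. Relative entropy is symmetric on location families with an even density, and on the Cauchy scale family (Nielsen [14]). The known obstructions concern flat models. A Bregman divergence that is symmetric on an open set is quadratic (Boissonnat *et al.* [7]), which rules out nontrivial exponential families on a finite set. In general the leading term of the asymmetry is cubic and is given by the skewness tensor [1]. Audenaert [3] gives sharp upper bounds for the asymmetry. None of this excludes a curved model on which the cubic term, and every later one, cancels.

This paper answers both questions for finite state spaces. We prove that a set of transition matrices on which $H$ is symmetric is finite, with a bound on its size. For one-parameter models we find the best possible order of agreement. With $d$ states and $D=d(d-1)$, a term of order at most $2D+1$ survives at all but isolated parameter values, and there are models on which all lower terms vanish identically. To our knowledge, these results are new for iid sequences as well.

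Finiteness rests on Ax's transcendence theorem [4]. The closest earlier use of that theorem is Wang's 2026 proof that a homoscedastic Gaussian mixture has finitely many critical points. Okuno [15] describes and extends Wang's argument; see also Améndola and Rodriguez [2]. Our Lemma 1 has the same strategy, but must allow for the stationary distribution and for arbitrary linear constraints. The use of a symplectic form to study divergences goes back to Barndorff-Nielsen and Jupp [5], and curves with isotropic osculating spaces have been studied by Musso and Hubert [13]. Most of our work goes into constructing the extremal models.

## 2 Statement of the main results

Let $\Omega$ be a set of $d\ge2$ states, and let $E\subseteq\Omega^2$ be the edge set of a strongly connected directed graph, with loops allowed. Write $\mathcal M_E$ for the set of transition matrices whose positive entries are exactly those indexed by $E$. Its dimension is
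$$D=|E|-d,$$
which we assume is positive. The principal case is $E=\Omega^2$, where $D=d(d-1)$.

If $P\in\mathcal M_E$ has stationary distribution $\pi$, its pair measure is $m_P(i,j)=\pi(i)p(i,j)$. For $P,Q\in\mathcal M_E$, set
$$H(P|Q)=\sum_{e\in E}m_P(e)\log\frac{p(e)}{q(e)},\qquad \Delta(P,Q)=H(P|Q)-H(Q|P).$$
Thus $\Delta(P,Q)$ is the posterior rate at $Q$ minus the sampling rate at $Q$, when the true matrix is $P$.

**Definitions**: A set $S\subseteq\mathcal M_E$ is *reciprocal* if $\Delta(P,Q)=0$ for all $P,Q\in S$. A *smooth model* is a $C^\infty$ map $t\mapsto P_t$ from an open interval $I$ into $\mathcal M_E$ whose derivative never vanishes.

**Theorem 1** *Every reciprocal subset of $\mathcal M_E$ is finite. It has at most $2^{C|E|^2}$ elements, where $C$ is an absolute constant.*

Reciprocal sets can nevertheless be large. For even $d$, build a matrix from $2\times2$ blocks, each equal to
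$$\frac1{2d}\begin{pmatrix}1&3\\3&1\end{pmatrix}\quad\text{or}\quad\frac1{2d}\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$
These $2^{d^2/4}$ matrices are doubly stochastic. They form a reciprocal set, because the contributions to $\Delta$ cancel within each block.

Since there are only finitely many choices of $E$, Theorem 1 has the following consequence.

**Corollary 1** *If the support of a prior contains infinitely many irreducible matrices, then for at least one of them the posterior and sampling rate functions differ on the support.*

Taylor expansion gives $\Delta(P_t,P_{t+h})=O(h^3)$ for every smooth model. The next result limits any further cancellation.

**Theorem 2** *Let $(P_t)_{t\in I}$ be a smooth model. For every $t$ outside a set with no accumulation point in $I$, there are $c\neq0$ and an integer $k\le 2D+1$ such that*
$$\Delta(P_t,P_{t+h})=c\,h^k+o(h^k)\qquad\text{as }h\to0.$$
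*If the pair measures of the model lie in an affine space of dimension $l$, the bound improves to $k\le2l+1$.*

The bound cannot be lowered, and every odd order from $3$ up to it occurs.

**Theorem 3** *Suppose $E$ contains a Hamiltonian cycle, as it does when $E=\Omega^2$. For each $l\in\{1,\dots,D\}$ there is a real analytic smooth model such that*
$$\Delta(P_s,P_t)=(t-s)^{2l+1}G(s,t),\qquad s,t\in I,$$
*where $G$ is analytic and nowhere zero.*

These theorems determine how far into the moderate deviation range posterior and sampling odds can remain asymptotically equal. Take $E=\Omega^2$, a smooth model, and a prior with a continuous positive density $f$ on $I$. Let $\mathbf P_t$ be the law of the chain with matrix $P_t$, started from a fixed state.

For each $n$ and $t$, choose an integer matrix $N_n(t)$ with total $n$ and with each row sum equal to the corresponding column sum, such that $N_n(t)-nm_{P_t}$ is uniformly bounded. Let $\mathcal A_n(t)$ be the event that the transition counts of $X_1,\dots,X_{n+1}$ equal $N_n(t)$, and let $f_n(\cdot|s)$ be the posterior density given $\mathcal A_n(s)$. For large $n$, define
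$$\mathrm{Post}_n(s,t)=\frac{f_n(t|s)}{f_n(s|s)},\qquad \mathrm{Samp}_n(s,t)=\frac{\mathbf P_s(\mathcal A_n(t))}{\mathbf P_s(\mathcal A_n(s))}.$$

**Corollary 2** *Let $b_n>0$ and $b_n/n\to0$. For every smooth model and every $s$ outside the exceptional set of Theorem 2, the relation*
$$\mathrm{Post}_n(s,s+b_n/n)\sim\mathrm{Samp}_n(s,s+b_n/n)\tag{1}$$
*implies $b_n=o(n^{2D/(2D+1)})$. There is a model for which this condition is also sufficient for (1), at every $s$.*

For example, (1) holds exactly when $b_n=o(n^{2/3})$ at a point where the cubic term is nonzero. The best two-state models reach $o(n^{4/5})$, and the best three-state models reach $o(n^{12/13})$.

**Remarks**: Corollary 2 is a pointwise statement about counts within bounded distance of the model, not an almost sure statement.

Theorems 1–3 cover chains of any known order $r$, with $D=d^r(d-1)$, because de Bruijn graphs have Hamiltonian cycles. Their proofs also allow a graph with one vertex and $d$ loops. This gives the results for iid sequences on $d$ letters, with $D=d-1$.

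Theorem 2 applies along every curve in a model with several parameters. We do not know the best order for such models.

## 3 Proofs of the results

The map $P\mapsto m_P$ is an analytic diffeomorphism onto the set $K$ of strictly positive probability vectors on $E$ with equal marginals. This set is open in an affine space of dimension $D$. On $(0,\infty)^E$, define
$$\Phi(m)=\sum_{(i,j)\in E}m(i,j)\log\frac{m(i,j)}{\sum_k m(i,k)}.$$
Put $\theta_P=(\log p(e))_{e\in E}$ and $\gamma_P=(m_P,\theta_P)$. Then
$$\nabla\Phi(m_P)=\theta_P,\qquad \Phi(m_P)=\langle m_P,\theta_P\rangle,\qquad \Delta(P,Q)=\langle m_P+m_Q,\theta_P-\theta_Q\rangle .$$
In terms of the alternating form $\omega((m,\theta),(m',\theta'))=\langle m',\theta\rangle-\langle m,\theta'\rangle$, the last identity reads
$$\Delta(P,Q)=\Phi(m_P)-\Phi(m_Q)+\omega(\gamma_P,\gamma_Q).\tag{2}$$
A subspace on which $\omega$ vanishes is called isotropic.

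**Proof of Theorem 1**: We first exclude arcs whose image under $\gamma$ lies in a translate of an isotropic subspace. For later use we do this for formal power series.

A *formal arc* is a family $P(h)=(p_e(h))_{e\in E}$ in $\mathbb R[[h]]$ with row sums $1$ and $P(0)\in\mathcal M_E$. It determines a series
$$\gamma(h)=(m(h),\theta(h))=\sum_{k\ge0}\gamma_kh^k.$$
The entries of the stationary distribution, and hence those of $m$, are rational functions of the $p_e$.

**Lemma 1** *If $W=\mathrm{span}\{\gamma_k:k\ge1\}$ is isotropic, then the formal arc is constant.*

*Proof*: We use the following case of Ax's theorem [4]. If $r\ge1$ and $u_1,\dots,u_r\in\mathbb R[[h]]$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Suppose the arc is not constant. Let
$$A=\{a\in\mathbb Z^E:\langle a,\theta(h)\rangle\text{ is constant}\},\qquad U=A^\perp\subseteq\mathbb R^E,\qquad r=\dim U.$$
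Then $r\geq1$ is the rank over $\mathbb Q$ of the $\theta_e$ modulo constants. Let $F$ be the field generated over $\mathbb R$ by the $p_e$. Ax's theorem gives
$$\operatorname{trdeg}_{\mathbb R}F(\theta)\ge r+1.\tag{3}$$

Let $V$ be the projection of $W$ on the first factor. Put $W_0=\{w:(0,w)\in W\}$ and $b=\dim W_0$. We have $W_0\subseteq U$, and isotropy gives $W_0\perp V$.

Extend a basis of $\{0\}\times W_0$ to a basis of $W$. The coordinates of $\gamma(h)-\gamma_0$ along the added vectors are linear functions of $m(h)-m(0)$, so they lie in $F$. The other $b$ coordinates therefore generate $F(\theta)$ over $F$, and
$$\operatorname{trdeg}_F F(\theta)\le b.\tag{4}$$

The transcendence degree of $F$ over $\mathbb R$ equals the dimension over $F$ of the space of $\mathbb R$-linear derivations $\delta:F\to F$. The map $\delta\mapsto\xi=(\delta p_e/p_e)_{e\in E}$ is $F$-linear and injective. Since $\prod_e p_e^{a_e}$ is constant for $a\in A$, we have $\xi\in U\otimes F$. Since $m-m(0)\in V\otimes F$, we also have $\delta m\in V\otimes F$.

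Suppose $\xi\in W_0\otimes F$. Using $W_0\perp V$ and $\sum_j\delta p(i,j)=0$, we obtain
$$0=\langle\delta m,\xi\rangle=\sum_i\delta\pi(i)\sum_j\delta p(i,j)+\sum_e m_e\xi_e^2=\sum_em_e\xi_e^2 .$$
Each nonzero term of the last sum is a Laurent series with positive leading coefficient, so $\xi=0$. Thus the image of $\delta\mapsto\xi$ meets $W_0\otimes F$ trivially, and $\operatorname{trdeg}_{\mathbb R}F\le r-b$. Together with (4), this contradicts (3). ∎

Now let $S$ be reciprocal and fix $P\in S$. For $Q,R\in S$, identity (2) gives
$$\omega(\gamma_Q-\gamma_P,\gamma_R-\gamma_P)=\Delta(P,Q)+\Delta(Q,R)+\Delta(R,P)=0.$$
So $W=\mathrm{span}\{\gamma_Q-\gamma_P:Q\in S\}$ is isotropic, and $S$ is contained in the real analytic set
$$Z=\{Q\in\mathcal M_E:\gamma_Q-\gamma_P\in W\}.$$
By the curve selection lemma, a non-isolated point of a real analytic set is the starting point of a nonconstant analytic arc in that set [6, 12]. The Taylor series of such an arc in $Z$ would contradict Lemma 1. Hence $Z$ is discrete.

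The set $Z$ is homeomorphic to the set of $(\theta,\pi)\in\mathbb R^E\times\mathbb R^\Omega$ satisfying
$$\sum_je^{\theta(i,j)}=1,\quad \sum_i\pi(i)e^{\theta(i,j)}=\pi(j),\quad\sum_i\pi(i)=1,\quad \big((\pi(i)e^{\theta(i,j)})_{(i,j)\in E},\theta\big)-\gamma_P\in W.$$
Khovanskii's theorem ([11]; see [9, Section 3]) implies the following bound. The common zero set in $\mathbb R^N$ of any finite family of polynomials of degree at most two in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$ has at most $2^{C'N^2}$ connected components, with $C'$ absolute. Here $N\le2|E|$ and each component is a point, which proves the theorem. ■

**Proof of Theorem 2**: It suffices to prove the bound $2l+1$, since we may always take $l=D$. Let $V$ be the $l$-dimensional direction space of an affine space containing the pair measures. On $V\times\mathbb R^E$, the form $\omega$ has kernel $\{0\}\times V^\perp$. The quotient $\Sigma$ by this kernel is a symplectic space of dimension $2l$.

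Put $a_k(t)=\partial_h^k\Delta(P_t,P_{t+h})|_{h=0}$. We must show that the common zeros of $a_0,\dots,a_{2l+1}$ have no accumulation point in $I$. Suppose $t_0$ is one. Each of these smooth functions then has zero Taylor series at $t_0$. Consequently the formal Taylor series of $\Delta(P_{t_0+u},P_{t_0+v})$ is divisible by $(v-u)^{2l+2}$.

Let $\gamma(u)$ be the Taylor series of $\gamma_{P_{t_0+u}}$. Apply $\partial_u^j\partial_v^k$ to (2) and set $v=u$. This gives
$$\omega(\gamma^{(j)}(u),\gamma^{(k)}(u))=0\tag{5}$$
in $\mathbb R[[u]]$ whenever $j,k\ge1$ and $j+k\le2l+1$. As $\omega$ is alternating, (5) holds for all $1\le j,k\le l+1$.

Work over the field $\mathbb R((u))$ of Laurent series. The images of $\gamma',\dots,\gamma^{(l+1)}$ span an isotropic subspace of $\Sigma\otimes\mathbb R((u))$, which has dimension at most $l$. One of these images is therefore a linear combination of its predecessors. The span of those predecessors is then closed under differentiation, so it contains the image of $\gamma^{(k)}$ for every $k\ge1$. Hence (5) holds for all $j,k\ge1$.

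Setting $u=0$ and applying Lemma 1, we find that the Taylor series of $P_t$ at $t_0$ is constant. This is impossible, because the derivative of a smooth model does not vanish. ■

**Proof of Theorem 3**: For a smooth function $\Psi$ on an open subset of a Euclidean space, put
$$\Delta_\Psi(y,y')=2\big(\Psi(y)-\Psi(y')\big)-\langle\nabla\Psi(y)+\nabla\Psi(y'),\,y-y'\rangle .$$
This expression is linear in $\Psi$ and is compatible with affine substitutions. It vanishes when $\Psi$ is a *quadratic*, by which we mean a polynomial of degree at most two. By (2),
$$\Delta(P,Q)=\Delta_\Phi(m_P,m_Q).$$

It is enough to find an analytic model whose pair measures lie in an affine space of dimension $l$ and for which
$$\Delta(P_s,P_t)=O(|s-t|^{2l+1}).\tag{6}$$
Indeed, $\Delta(P_s,P_t)$ is then $(t-s)^{2l+1}$ times an analytic function $G$. By Theorem 2, $G(t,t)$ is not identically zero, and we shrink the interval so that $G$ has no zeros. For $l=1$, any segment in $K$ satisfies (6). From now on $l\ge2$.

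The construction has three steps. Lemma 2 produces a curve from a single point at which a quadratic has very high contact with a given function. Lemmas 3 and 4 supply such a point for the function $\sum_i(y_i\log y_i-y_i)$. Finally, we exhibit this function as a limit of $\Phi$ near a deterministic cycle.

**Lemma 2** *Let $\Psi_\varepsilon(y)$ be analytic in $(\varepsilon,y)$ near $(0,y_0)\in\mathbb R\times\mathbb R^l$. Suppose there are a quadratic $\psi^*$, a linear form $\alpha$ and an analytic arc $c$ with $c(0)=y_0$ such that*

*(i) the Hessian of $\Psi_0-\psi^*$ at $y_0$ is nondegenerate on $\ker\alpha$, and $\alpha(c'(0))\ne0$;*

*(ii) $c'(0),\dots,c^{(l)}(0)$ are linearly independent;*

*(iii) $\nabla(\Psi_0-\psi^*)(c(t))=O(t^{2l})$.*

*Then, for each sufficiently small $\varepsilon$, there is an analytic curve $Y$ near $y_0$, with nonvanishing derivative, such that $\Delta_{\Psi_\varepsilon}(Y(s),Y(t))=O(|s-t|^{2l+1})$.*

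*Proof*: Choose affine coordinates $y=(t,z)\in\mathbb R\times\mathbb R^{l-1}$ with origin $y_0$ and $t=\alpha(y-y_0)$. Reparametrize $c$ by $t$, which preserves (ii) and (iii). Add a constant to $\psi^*$ so that $\psi^*(0)=\Psi_0(0)$.

Let $\psi$ range over the quadratics. By (i) and the implicit function theorem, for $(\varepsilon,\psi,t)$ near $(0,\psi^*,0)$ there is a unique point $y_{\varepsilon,\psi}(t)=(t,z)$ near the origin at which $\partial_z(\Psi_\varepsilon-\psi)=0$. It depends analytically on $(\varepsilon,\psi,t)$. Put
$$g_{\varepsilon,\psi}(t)=(\Psi_\varepsilon-\psi)(y_{\varepsilon,\psi}(t)).$$
The derivatives of $g$ and $y$ with respect to $\psi$, in the direction of a quadratic $\chi$, are
$$\partial_\chi g=-\chi,\qquad \partial_\chi y=\big(0,\,[\partial_z^2(\Psi_\varepsilon-\psi)]^{-1}\partial_z\chi\big),\tag{7}$$
where the right sides are evaluated at $y_{\varepsilon,\psi}(t)$.

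We first show that the contact survives a change of $\varepsilon$. By (i) and (iii), $y_{0,\psi^*}(t)=c(t)+O(t^{2l})$. Using (iii) again gives $g'_{0,\psi^*}(t)=O(t^{2l})$, and so $g_{0,\psi^*}(t)=O(t^{2l+1})$.

By (ii) and continuity, the first $l$ derivatives of $y_{\varepsilon,\psi}$ at $\tau$ are independent for $(\varepsilon,\psi,\tau)$ near $(0,\psi^*,0)$. Hence there is exactly one affine function on $\mathbb R^l$ whose restriction to this curve has a prescribed Taylor polynomial of degree $l$ at $\tau$. Products of two affine functions give quadratics vanishing along the curve to each exact order $0,1,\dots,2l$. By (7), the map
$$\psi\mapsto\big(g_{0,\psi}^{(j)}(0)\big)_{0\le j\le 2l}$$
is therefore a submersion at $\psi^*$. So for each small $\varepsilon$ there is a quadratic $\psi_0$ near $\psi^*$ with $g_{\varepsilon,\psi_0}(t)=O(t^{2l+1})$. We fix this $\varepsilon$ and drop it from the notation.

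Next we move the point of contact. Let $\lambda_{\psi,\tau}$ be the affine function satisfying
$$\lambda_{\psi,\tau}(y_\psi(t))=(t-\tau)^l+O(|t-\tau|^{l+1}),$$
and let $\kappa_{\psi,\tau}=g_\psi^{(2l+1)}(\tau)/(2l)!$. Both depend analytically on $(\psi,\tau)$. For small $\tau$, let $\psi_\tau$ solve the ordinary differential equation
$$\frac{d\psi_\tau}{d\tau}=\kappa_\tau\lambda_\tau^2,\qquad\text{where }\kappa_\tau=\kappa_{\psi_\tau,\tau},\quad\lambda_\tau=\lambda_{\psi_\tau,\tau},\tag{8}$$
with initial value $\psi_0$.

Put $a_j(\tau)=g_{\psi_\tau}^{(j)}(\tau)$. By (7) and (8),
$$a_j'=a_{j+1}\quad(j<2l),\qquad a_{2l}'=a_{2l+1}-(2l)!\,\kappa_\tau=0.$$
The functions $a_0,\dots,a_{2l}$ vanish at $\tau=0$, so they vanish identically.

Set $Y(\tau)=y_{\psi_\tau}(\tau)$. Its first coordinate is $\tau$, so $Y'\ne0$. Since $a_0=a_1=0$, both $\Psi-\psi_\tau$ and its gradient vanish at $Y(\tau)$. Writing $\chi=\psi_s-\psi_t$ and using $\Delta_\Psi=\Delta_{\Psi-\psi_t}$, we get
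$$\begin{aligned}\Delta_\Psi(Y(s),Y(t))&=2\chi(Y(s))-\langle\nabla\chi(Y(s)),Y(s)-Y(t)\rangle\\&=2\int_t^s\kappa_\tau\,\lambda_\tau(Y(s))\,\lambda_\tau(Y(t))\,d\tau .\end{aligned}\tag{9}$$
The second equality uses (8) and the fact that $\lambda_\tau$ is affine.

By definition, $\lambda_\tau(y_{\psi_\tau}(s))=O(|s-\tau|^l)$, uniformly for small $s$ and $\tau$. The second formula in (7) then gives $\partial_\tau y_{\psi_\tau}(s)=O(|s-\tau|^l)$. Integrating from $\tau$ to $s$ yields $Y(s)-y_{\psi_\tau}(s)=O(|s-\tau|^{l+1})$. Thus $\lambda_\tau(Y(s))=O(|s-\tau|^l)$, and likewise with $t$ in place of $s$. The integral in (9) is therefore $O(|s-t|^{2l+1})$. ∎

To find a point of contact we approximate $M(s)=se^{1/s}$ by a sum of $l$ exponentials. Such a sum has $2l$ parameters, but we need to match $2l+1$ Taylor coefficients. The extra coefficient is gained by choosing the point of expansion.

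**Lemma 3** *There are $s_0>0$, distinct real numbers $x_1,\dots,x_l$ and positive numbers $w_1,\dots,w_l$ such that*
$$\sum_{i=1}^lw_ie^{x_it}=M(s_0+t)+O(t^{2l+1}).\tag{10}$$

*Proof*: For a polynomial $r(x)$, put $L_s(r)=r(d/ds)M(s)$. Let
$$\Gamma_k(s)=\det\big(M^{(i+j)}(s)\big)_{0\le i,j<k},\qquad\Gamma_0=1.$$

As $s\downarrow0$, we have $\sigma^2:=(\log M)''(s)\sim2s^{-3}$, while $(\log M)^{(k)}(s)/\sigma^k=O(s^{k/2-1})\to0$ for $k\ge3$. With $a=(\log M)'(s)$, each Taylor coefficient of
$$z\mapsto e^{-az/\sigma}M(s+z/\sigma)/M(s)$$
therefore converges to the corresponding coefficient of $e^{z^2/2}$. Equivalently, $L_s(((x-a)/\sigma)^k)/M(s)$ converges to the $k$th standard normal moment. So for small $s$, the form $r\mapsto L_s(r^2)$ is positive definite on polynomials of degree at most $l$. Thus $\Gamma_1,\dots,\Gamma_{l+1}$ are positive for small $s$.

On the other hand, $\Gamma_2=M^2(2-s)/s^3$ vanishes at $s=2$. Let $s_0\in(0,2]$ be the first zero of the product $\Gamma_1\cdots\Gamma_{l+1}$. Sylvester's determinant identity gives the classical Toda relation
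$$\Gamma_k\Gamma_k''-(\Gamma_k')^2=\Gamma_{k-1}\Gamma_{k+1}.$$
For $1\le k\le l$, it shows that $\log\Gamma_k$ is convex on $(0,s_0)$, and hence bounded below near $s_0$. Therefore
$$\Gamma_1(s_0),\dots,\Gamma_l(s_0)>0,\qquad\Gamma_{l+1}(s_0)=0.$$

Write $L=L_{s_0}$. Positivity of the first $l$ determinants permits the Gauss quadrature construction [17, Chapter 3]. There is a unique monic polynomial $\varphi$ of degree $l$ with $L(\varphi r)=0$ whenever $\deg r<l$. Its zeros $x_1,\dots,x_l$ are real and simple, and there are $w_i>0$ such that
$$L(r)=\sum_iw_ir(x_i)\tag{11}$$
for $\deg r\le2l-1$. Moreover, $L(\varphi^2)=\Gamma_{l+1}(s_0)/\Gamma_l(s_0)=0$. So (11) holds for $r=\varphi^2$, and hence for every $r$ of degree at most $2l$. This is (10). ∎

The next lemma will give condition (ii).

**Lemma 4** *With $\varphi$ and $s_0$ as above, $\varphi(d/ds)\,e^{1/s}\ne0$ at $s=s_0$.*

*Proof*: Let
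$$B(u)=\sum_{k\ge0}\frac{u^k}{k!\,(k+2)!}=\frac{I_2(2\sqrt u)}u=\frac12\prod_{k\ge1}\Big(1+\frac u{\zeta_k}\Big).$$
The last expression is the product formula for the modified Bessel function $I_2$, in which all $\zeta_k$ are positive and $\sum1/\zeta_k<\infty$ [18, Chapter 15]. Termwise integration gives
$$M(s)=s+1+\int_0^\infty e^{-su}B(u)\,du,\qquad e^{1/s}=1+\int_0^\infty e^{-su}\big(2B(u)+uB'(u)\big)\,du .\tag{12}$$
In particular,
$$L(r)=(s_0+1)r(0)+r'(0)+\int_0^\infty r(-u)B(u)e^{-s_0u}\,du.\tag{13}$$

Since $L(\varphi^2)=0$, formula (13) forces $\varphi(0)\varphi'(0)<0$. Thus no $x_i$ is zero and $\sum_i1/x_i>0$, so we may assume $x_1>0$. Put
$$\rho(u)=\prod_{i=2}^l(u+x_i),\qquad\nu(du)=(u+x_1)u^2B(u)e^{-s_0u}\,du\quad\text{on }(0,\infty).$$
Then $\nu$ is a positive measure and $\varphi(-u)=(-1)^l(u+x_1)\rho(u)$.

For $0\le j\le l-2$, formula (11) gives $L(x^{j+2}\varphi)=0$. By (13), this says $\int u^j\rho\,d\nu=0$. Hence $\rho$ is the monic orthogonal polynomial of degree $l-1$ for $\nu$, and its zeros are simple and positive.

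The second formula in (12) gives
$$(-1)^l\varphi(d/ds)\,e^{1/s}\big|_{s=s_0}=x_1\rho(0)+\int\rho\Lambda\,d\nu,\tag{14}$$
where
$$\Lambda(u)=\frac{2B(u)+uB'(u)}{u^2B(u)}=\frac2{u^2}+\sum_{k\ge1}\frac1{u(u+\zeta_k)}.$$
The first term on the right of (14) has sign $(-1)^{l-1}$.

For the second term, let $r$ be the polynomial of degree at most $l-2$ that interpolates $\Lambda$ at the zeros of $\rho$. For each $u>0$ there is $\eta>0$ with
$$\Lambda(u)-r(u)=\rho(u)\,\Lambda^{(l-1)}(\eta)/(l-1)!.$$
The series for $\Lambda$ shows that $(-1)^j\Lambda^{(j)}>0$ on $(0,\infty)$ for every $j$. By orthogonality, $\int\rho\Lambda\,d\nu=\int\rho(\Lambda-r)\,d\nu$, so this term also has sign $(-1)^{l-1}$. The two terms cannot cancel. ∎

We now verify the hypotheses of Lemma 2 for
$$\Psi_0(y)=\sum_{i=1}^l(y_i\log y_i-y_i).$$
Write $s=s_0+t$ and define
$$c_i(t)=w_ie^{x_it-1/s},\qquad\alpha(y)=\sum_iy_i,\qquad\beta(y)=\sum_ix_iy_i,$$
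$$\psi^*(y)=\alpha(y)\beta(y)+\sum_i(\log w_i-x_is_0-1)\,y_i .$$
Since $M'(s)=(1-1/s)e^{1/s}$, formula (10) and its derivative give
$$\alpha(c(t))=s+O(t^{2l+1}),\qquad\beta(c(t))=1-1/s+O(t^{2l}).$$
It follows that
$$\partial_i(\Psi_0-\psi^*)(c(t))=x_i\big(s-\alpha(c(t))\big)+\big(1-1/s-\beta(c(t))\big)=O(t^{2l}),$$
which is (iii).

On $\ker\alpha$, the Hessian of $\psi^*$ vanishes and that of $\Psi_0$ is positive definite. Also $\alpha(c'(0))=1$. This proves (i).

For (ii), let $(v_1,\dots,v_l)$ be orthogonal to $c'(0),\dots,c^{(l)}(0)$. Then $\sum_iv_ic_i(t)=v_0+O(t^{l+1})$ for some constant $v_0$, that is,
$$\sum_iv_iw_ie^{x_it}=v_0e^{1/s}+O(t^{l+1}).$$
Apply $\varphi(d/dt)$ at $t=0$. The left side is annihilated, so $v_0=0$ by Lemma 4. Hence $\sum_iv_iw_ix_i^k=0$ for $0\le k\le l$. The $x_i$ are distinct, so every $v_i$ is zero, as required.

It remains to return to Markov chains. Let $i\mapsto i^+$ be the Hamiltonian cycle, and let $E'$ be the set of the $D$ other edges. A signed measure supported on the cycle, with equal marginals and total mass zero, must vanish. So $(m(e))_{e\in E'}$ is an affine coordinate system on the affine hull of $K$. Its origin is the uniform measure on the cycle.

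For $y\in(0,\infty)^{E'}$, let $m=m_{\varepsilon,y}$ be the point with coordinates $\varepsilon y$, and let $\pi$ be its marginal. This point lies in $K$ for small $\varepsilon>0$, locally uniformly in $y$. Writing $y(i)=\sum_{j:(i,j)\in E'}y_{ij}$, we have
$$\frac{\Phi(m_{\varepsilon,y})}\varepsilon-\log(\varepsilon d)\sum_{e\in E'}y_e
=\sum_{(i,j)\in E'}y_{ij}\log\frac{y_{ij}}{d\,\pi(i)}+\sum_i\frac{m(i,i^+)}\varepsilon\log\Big(1-\frac{\varepsilon y(i)}{\pi(i)}\Big).$$
Both $\pi(i)$ and $m(i,i^+)$ equal $1/d$ plus a linear function of $\varepsilon y$. The right side therefore extends analytically across $\varepsilon=0$, where it equals $\sum_{e\in E'}(y_e\log y_e-y_e)$.

Fix $D-l$ of the coordinates $y_e$ at $1$, and let $\Psi_\varepsilon$ be the right side as a function of the other $l$. Up to an additive constant, $\Psi_0$ is the function just treated. For small $\varepsilon>0$, Lemma 2 provides a curve $Y$. Let $P_t$ be the transition matrix with pair measure $m_{\varepsilon,Y(t)}$. Then
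$$\Delta(P_s,P_t)=\varepsilon\,\Delta_{\Psi_\varepsilon}(Y(s),Y(t))=O(|s-t|^{2l+1}),$$
and the pair measures lie in an affine space of dimension $l$. This establishes (6), and with it the theorem. ■

**Proof of Corollary 2**: Let $o$ be the initial state. Write $N=N_n(t)$ and $N(i)=\sum_jN(i,j)$. Whittle's formula [19] states that the number of paths from $o$ with transition counts $N$ is
$$\frac{\prod_iN(i)!}{\prod_{i,j}N(i,j)!}\,\det\Big(\delta_{ij}-\frac{N(i,j)}{N(i)}\Big)_{i,j\ne o}.$$
As $n\to\infty$, the determinant converges to a positive continuous function of $t$. Since $N-nm_{P_t}$ is bounded, Stirling's formula gives
$$\mathbf P_t(\mathcal A_n(t))=(1+o(1))\,C(t)\,n^{-D/2},$$
locally uniformly in $t$, with $C$ positive and continuous. Furthermore,
$$\frac{\mathbf P_s(\mathcal A_n(t))}{\mathbf P_t(\mathcal A_n(t))}=e^{\langle N_n(t),\,\theta_{P_s}-\theta_{P_t}\rangle}=e^{-nH(P_t|P_s)+O(|s-t|)},$$
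while Bayes' formula gives
$$\mathrm{Post}_n(s,t)=\frac{f(t)}{f(s)}\,e^{-nH(P_s|P_t)+O(|s-t|)}.$$
With $t_n=s+b_n/n$, these estimates yield
$$\frac{\mathrm{Post}_n(s,t_n)}{\mathrm{Samp}_n(s,t_n)}=(1+o(1))\,e^{-n\Delta(P_s,P_{t_n})}.$$

If $\Delta(P_s,P_{s+h})$ has exact order $k$ in $h$, then (1) is therefore equivalent to $b_n=o(n^{1-1/k})$. Theorem 2 gives $k\le2D+1$ outside the exceptional set. Theorem 3, with $l=D$, gives a model for which $k=2D+1$ at every point. ■
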